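# How Much Stationarity Do Cost-Aware Multi-Objective Bandits Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-aware multi-objective bandits value a configuration by its hypervolume, the product of its $D$ mean rewards, per unit cost. Existing guarantees assume fixed reward distributions. We determine how far this assumption can be weakened. Suppose that the distribution of configuration $i$ stays fixed for at least $m_i$ evaluations between unknown change times, and let $m=\min_i m_i$. For online selection with budget $B$, regret against the best fixed configuration is of order $\sqrt B$ if $m\ge D$ and linear otherwise. For identification, the optimal accuracy $\varepsilon$ solves $B=D\sum_i\varepsilon^{-\max\{2,D/m_i\}}$, up to an arbitrarily small change of exponent and a logarithm of the number of configurations. Evaluation costs therefore enter the exponent of the required budget. This rate holds down to a floor of $\exp(-\Theta(m^2/D))$, which no budget overcomes when $m<D$.

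## 1 Introduction

Choosing among large language model configurations means paying for noisy evaluations that are scored on several criteria. Xue et al. (2026) model this task as a bandit with $K$ configurations, $D$ objectives and budget $B$. Their algorithm CoHV-UCB has logarithmic gap-dependent regret against the configuration with the most hypervolume per unit cost. The analysis assumes stationary rewards, and they leave non-stationary environments to future work.

With one objective, stationarity can be dropped at no worst-case price: regret against the best fixed arm remains $\Theta(\sqrt{KB})$ (Auer et al., 2002; Audibert and Bubeck, 2009). With two objectives there is an obstruction. Suppose that a configuration returns $(X,X)$ for a fair bit $X$. If this is its fixed distribution, its hypervolume is $1/4$. If each round instead has a deterministic reward, chosen in advance by a coin toss, its average hypervolume is $1/2$. The observations are identically distributed.

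The example raises three questions. **(a)** How long must a distribution persist for low regret to be possible? **(b)** What can be learned when it persists for less? **(c)** What is the role of costs, given that an expensive configuration yields fewer samples between changes? Our contributions are as follows.

- We prove that, for fixed $D$, sublinear regret is possible exactly when $m\ge D$. For $m\ge 2D$, the minimax regret is $\Theta(\sqrt{KDB})$.
- When at least two configurations are below this threshold and $B\ge K^2D$, we show that regret per unit budget is $\exp(-\Theta(\frac mD\min\{m,\log\frac BD\}))$.
- We find the exact error exponent for identification with heterogeneous costs. For unit costs and $m=D-1$, we also find the exact limiting error, $(1-1/K)4^{1-D}$.

## 2 Related Work

We review the bandit models nearest to ours and the estimation results on which the proofs build.

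**Budgeted and Multi-Objective Bandits.** Xue et al. (2026) extend the budgeted bandits of Ding et al. (2013) and the fixed-budget Pareto identification of Kone et al. (2024). Li and Cheung (2024) study scalar identification under resource constraints. These models are stationary, and costs act as multiplicative weights in their bounds.

**Non-Stationary Bandits.** Abbasi-Yadkori et al. (2018) identify the best arm under adversarial scalar rewards. Hou et al. (2024) treat linear bandits with bounded segment lengths, and Rezaei Balef and Maghsudi (2023) bound Pareto regret under piecewise stationarity. We know of no earlier bound for hypervolume under drift.

**Functional Estimation.** The closest results concern independent groups of observations with known boundaries. Polyanskiy and Wu (2019) obtain the rate $n^{-\min\{1/(r+1),1/2\}}$ for Fisher's species problem. That problem is a scalar Poisson analogue of ours, with $r+1=D/m$. For general reward vectors, reading one coordinate per evaluation leads to lossy population recovery, whose optimal sample exponent is $\max\{2,2D/m-2\}$ (Polyanskiy et al., 2017). We show that full vectors allow the smaller exponent $\max\{2,D/m\}$ under arbitrary dependence between objectives, even with unknown change times.

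The use of duality, generating functions and the three-lines theorem comes from these two papers, following Moitra and Saks (2013). The scale $e^{-\Theta(m^2/D)}$ is that of approximating $x^D$ in degree $m$ (Newman and Rivlin, 1976). Our estimator extends a lag cancellation for variances (Müller and Stadtmüller, 1999; Hao et al., 2021) to kernels of every order.

## 3 Preliminaries

There are $K\ge2$ configurations with known costs $1\ge c_1\ge\dots\ge c_K\ge\lambda$, and an integer budget $B\ge KD$. We take each $k_i=1/c_i$ to be an integer, which for rational costs is a choice of unit.

Time is the amount of budget spent. An evaluation of configuration $i$ started at time $s$ occupies $[s,s+c_i)$ and returns an independent sample from a distribution $P_{i,s}$ on $[0,1]^D$. The environment is fixed in advance and is **$\tau$-stable**: each map $s\mapsto P_{i,s}$ is a right-continuous step function whose jumps occur at integers at least $\tau$ apart. The learner knows the integer $\tau\ge1$ but not the jumps. Write

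$$m_i=\tau/c_i,\qquad m=m_1,\qquad \alpha_i=\max\{2,D/m_i\}.$$

A distribution $P$ with mean $\mu$ has hypervolume $H(P)=\prod_{d=1}^D\mu_d$. The efficiency of configuration $i$ is $\nu_i(s)=H(P_{i,s})/c_i$, and $\bar\nu_i$ is its average over $[0,B)$.

Throughout, $\kappa$ and $C$ denote positive constants that may change between occurrences. They depend only on $\lambda$ and, where it appears, a slack parameter $\delta$.

### 3.1 Budgeted Online Selection

Let $I(s)$ be the configuration under evaluation at time $s$. Unspent budget earns nothing. The minimax regret is

$$\mathcal R_B=\inf_{\text{learner}}\ \sup_{\tau\text{-stable}}\ \mathbb E\Big[B\max_i\bar\nu_i-\int_0^B\nu_{I(s)}(s)\,ds\Big].$$

In a stationary environment, the expectation is the standard hypervolume regret of Xue et al., up to an additive $O(1/\lambda)$.

### 3.2 Budgeted Identification

Here the learner recommends a configuration $\hat\imath$ at the end. The minimax error is

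$$\mathcal S_B=\inf_{\text{learner}}\ \sup_{\tau\text{-stable}}\ \mathbb E\big[\max_i\bar\nu_i-\bar\nu_{\hat\imath}\big].$$

The difficulty is measured by the number $\varepsilon_B\in(0,1]$ that solves

$$B=D\sum_{i=1}^K\varepsilon_B^{-\alpha_i}.\tag{1}$$

## 4 Algorithms and Lower Bounds

Both tasks use the same estimator, which we describe first.

### 4.1 Hypervolume Estimation under Drift

A *kernel* of order $\ell$ is a bounded symmetric function $\phi$ of $\ell$ reward vectors. Its mean is $p(P)=\mathbb E_{P^{\otimes\ell}}\phi$, and its *bias* is $\sup_P|p(P)-H(P)|$. A bounded randomized rule on $\ell$ samples becomes a kernel after averaging over its coins and the order of the samples.

Give configuration $i$ a kernel $\phi_i$ of order $\ell_i\le m_i$ and mean $p_i$. Its *slot* $j\ge0$ is the evaluation that would start at time $jc_i$. Let $U^n_{i,j}$ be the average of $\phi_i$ over all $\ell_i$-subsets of the slots $j,\dots,j+n-1$. Define

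$$Z_{i,j}=\frac{(m_i+2)\,U^{\ell_i}_{i,j}-(\ell_i+1)\,U^{m_i+1}_{i,j}}{m_i+1-\ell_i},\qquad \Gamma_i=\frac{m_i+\ell_i+3}{m_i+1-\ell_i}\max\{1,\|\phi_i\|_\infty\}.$$

Then $|Z_{i,j}|\le\Gamma_i$. The coefficients make the errors caused by changes cancel in sums over $j$, so no change needs to be detected.

The budget is divided into $N=\lfloor B/(4\tau)\rfloor$ phases $[s_r,s_{r+1})$. If $N<2$, the learner acts arbitrarily. Otherwise $s_0=0$, $s_N=B$, and the remaining $s_r$ are independent and uniform on $\{4\tau r,\dots,4\tau r+2\tau-1\}$.

*Window* $j$ consists of the slots $j,\dots,j+m_i$, and a boundary $s$ *cuts* it if $j<sk_i\le j+m_i$. Exactly $\tau$ integers $s$ satisfy this, so at most one boundary can cut a given window. For a window within the budget, it follows that $w_{i,j}=1/\Pr(\text{uncut})$ lies in $[1,2]$. Put

$$Y_{i,r}=\sum_{\text{windows }j\text{ inside phase }r}w_{i,j}Z_{i,j},\qquad V_i=16m_i\Gamma_i.$$

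Phases have length at most $8\tau$, so $|Y_{i,r}|\le V_i$.

### 4.2 Online Selection

We use a weighted form of the square-root potential of Audibert and Bubeck (2009). Its Bregman divergence is

$$\Psi(y,q)=4\sqrt N\sum_i V_i\,q_i^{-1/2}\big(\sqrt{y_i}-\sqrt{q_i}\big)^2.$$

**Algorithm 1.** Set $q_{0,i}=V_i^2/\|V\|^2$, where $\|\cdot\|$ is the Euclidean norm. In phase $r=0,\dots,N-1$:

1. Draw $I_r\sim q_r$ and evaluate it throughout the phase.
2. Set $L_{r,i}=\mathbb I\{I_r=i\}(V_i-Y_{i,r})/q_{r,i}-V_i$ for every $i$.
3. Let $q_{r+1}$ minimize $\langle q,L_r\rangle+\Psi(q,q_r)$ over probability vectors $q$.

**Theorem 1 (Threshold for sublinear regret).** *If $m\ge D$, that is, $\tau\ge D\max_ic_i$, then*

$$\kappa\sqrt{KDB}\ \le\ \mathcal R_B\ \le\ \frac{Cm}{m-D+1}\sqrt{KDB}.$$

*If $m<D$, then $\mathcal R_B\ge a_DB$ for a constant $a_D>0$ depending only on $D$.*

Indistinguishable environments alone do not prove the second claim. A learner can react to the current distribution and so outperform every fixed configuration. Our constructions control this gain as well.

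**Theorem 2 (Regret below the threshold).** *Suppose $m_2<D$ and $B\ge K^2D$. With $\Xi=\frac mD\min\{m,\log\frac BD\}$,*

$$\kappa e^{-C\Xi}\ \le\ \mathcal R_B/B\ \le\ Ce^{-\kappa\Xi}.$$

Along any sequence of such problems with fixed $\lambda$, regret is therefore $o(B)$ exactly when $m$ grows faster than $\sqrt D+D/\log(B/D)$.

### 4.3 Identification

**Algorithm 2.** Use the same phases, but draw every $I_r$ from $q_0$. Recommend a maximizer of

$$\hat\nu_i=\frac1B\sum_r\frac{\mathbb I\{I_r=i\}\,Y_{i,r}}{q_{0,i}}.$$

**Theorem 3 (Sharp identification exponent).** *If $m<D$, then for every $\delta\in(0,1/2]$,*

$$\kappa\big(\varepsilon_B^{1+\delta}+e^{-Cm^2/D}\big)\ \le\ \mathcal S_B\ \le\ C\big(\varepsilon_B^{1-\delta}\sqrt{\log K}+e^{-\kappa m^2/D}\big).$$

Equation (1) gives $\varepsilon_B\ge(D/B)^{m/D}$, so the first term governs all budgets $B\le De^{\kappa m}$. With equal costs,

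$$\varepsilon_B=(KD/B)^{\min\{1/2,\,m/D\}}.$$

In this range of budgets, the stationary exponent survives down to $m=D/2$. With unequal costs, a configuration with $c_i>2\tau/D$ contributes $D\varepsilon^{-Dc_i/\tau}$ to the budget for accuracy $\varepsilon$. Doubling its cost doubles the exponent.

## 5 An Exactly Solvable Example

When stable stretches fall one evaluation short of the threshold, the limiting error has a closed form.

**Theorem 4 (Exact limiting error).** *For unit costs, $D\ge2$ and $\tau=D-1$,*

$$\lim_{B\to\infty}\mathcal S_B=(1-1/K)\,4^{1-D}.$$

For $D=2$, this shows that the example in the introduction is extremal.

## 6 Conclusion and Future Work

Low hypervolume regret survives drift precisely when the most expensive configuration can be evaluated $D$ times between changes. Below that threshold, costs set the exponent of the identification rate.

Three questions remain. First, we determine the regret exponent and the exponent of the general error floor only up to constant factors. Second, our best kernels come from a duality argument, and we make no claim about computing them efficiently. Third, the upper bounds assume that $\tau$ and the costs are known.

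## References

- Abbasi-Yadkori, Bartlett, Gabillon, Malek, Valko (2018). Best of both worlds: Stochastic & adversarial best-arm identification. COLT.
- Audibert, Bubeck (2009). Minimax policies for adversarial and stochastic bandits. COLT.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Brassard, Høyer, Mosca, Tapp (2002). Quantum amplitude amplification and estimation. Contemp. Math.
- Ding, Qin, Zhang, Liu (2013). Multi-armed bandit with budget constraint and variable costs. AAAI.
- Hao, Niu, Xiao (2021). Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.
- Hou, Tan, Zhong (2024). Almost minimax optimal best arm identification in piecewise stationary linear bandits. arXiv:2410.07638.
- Kone, Kaufmann, Richert (2024). Bandit Pareto set identification: the fixed budget setting. AISTATS.
- Li, Cheung (2024). Best arm identification with resource constraints. AISTATS.
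- Moitra, Saks (2013). A polynomial time algorithm for lossy population recovery. FOCS.
- Müller, Stadtmüller (1999). Discontinuous versus smooth regression. Ann. Statist.
- Newman, Rivlin (1976). Approximation of monomials by lower degree polynomials. Aequationes Math.
- Polyanskiy, Suresh, Wu (2017). Sample complexity of population recovery. COLT.
- Polyanskiy, Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Rezaei Balef, Maghsudi (2023). Piecewise-stationary multi-objective multi-armed bandit with application to joint communications and sensing. arXiv:2302.05257.
- Xue, Hong, Li, Wan, Cheng, Qiu (2026). Cost-aware multi-objective bandits: Theory and application to budgeted LLM configuration evaluation. arXiv:2608.04333.

## A Proof of Theorem 1

Generate the rewards of all slots in advance, continuing the last distribution beyond time $B$. Let $Q_{i,j}$ be the law of slot $j$.

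**Lemma 1 (Cancellation of changes).** *For every $a$, the sum $F_i(a)=\sum_{j<a}(\mathbb EZ_{i,j}-p_i(Q_{i,j}))$ satisfies $|F_i(a)|\le6m_i\Gamma_i$.*

**Proof.** Consider a stretch of slots between two consecutive changes. Let $Q$ be its law and $Q'$ the next law. Fix $n\in\{\ell_i,m_i+1\}$, and let $b_k$ be the mean of $U^n$ on $n-k$ samples from $Q$ and $k$ from $Q'$. By symmetry,

$$p_i((1-t)Q+tQ')=\sum_{k=0}^nb_k\binom nkt^k(1-t)^{n-k}.$$

Integrating over $t\in[0,1]$ gives $\sum_kb_k=(n+1)J$, where $J$ does not depend on $n$.

Changes are at least $m_i\ge n-1$ slots apart. Hence, among the runs of $n$ slots starting in the stretch, each $k=1,\dots,n-1$ occurs once and all others have $k=0$. Therefore

$$\sum_{j\text{ in the stretch}}\big(\mathbb EU^n_{i,j}-p_i(Q)\big)=(n+1)\big(J-p_i(Q)\big)+p_i(Q)-p_i(Q').$$

The coefficients of $Z_{i,j}$ sum to one and cancel the first term. The remaining terms telescope across stretches to at most $2\Gamma_i$ in absolute value. The first and last stretches in $[0,a)$ each contribute at most $m_i$ nonzero terms of size at most $2\Gamma_i$. ∎

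**Lemma 2 (Guarantees for given kernels).** *Suppose that all biases are at most $b$, and let $\zeta=\|\Gamma\|\sqrt{\tau/B}$. Then Algorithm 1 has regret at most $CB(b+\zeta)$, and Algorithm 2 has error at most $C(b+\zeta\sqrt{\log K})$.*

**Proof.** If $N<2$, then $\zeta\ge1/2$ and both claims are trivial.

**Step 1: Boundary terms.** Let $y_{i,r}$ be the mean of $Y_{i,r}$ given the boundaries. Let $G_{i,r}$ be the sum of $p_i(Q_{i,j})$ over the slots of phase $r$. Put

$$\xi_{i,j}=(w_{i,j}\mathbb I\{j\text{ uncut}\}-1)\,\mathbb EZ_{i,j},$$

with $\xi_{i,j}=-\mathbb EZ_{i,j}$ for windows cut by $s_N$. Let $\mathcal J_{i,r}$ be the set of at most $3m_i$ windows that $s_r$ can cut. Each starts in phase $r-1$ or $r$. Define

$$A_{i,r}=-F_i(s_rk_i)+\sum_{j\in\mathcal J_{i,r},\,j\ge s_rk_i}\xi_{i,j},\qquad A'_{i,r}=F_i(s_rk_i)+\sum_{j\in\mathcal J_{i,r},\,j<s_rk_i}\xi_{i,j},$$

except that $A_{i,N}=0$. As vectors indexed by $i$,

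$$y_r-G_r=A_r+A'_{r+1},\qquad A_0=0,\qquad \mathbb E[A_r+A'_r]=0\quad(0<r<N).\tag{2}$$

Both $A_r$ and $A'_r$ depend only on $s_r$. By Lemma 1, their $i$th entries have size at most $9m_i\Gamma_i\le V_i$.

**Step 2: Regret.** Let $u$ be the point mass on the best configuration. The regret is at most $2Bb/\lambda+\mathbb E\sum_r\langle u-q_r,G_r\rangle$. Given the boundaries and the past, $L_r$ has mean $-y_r$. Also, $q_{r-1}$ is independent of $s_r$. Summing (2) by parts therefore gives

$$\mathbb E\sum_r\langle u-q_r,G_r\rangle\le2\|V\|+\mathbb E\sum_r\big[\langle q_r-u,L_r\rangle-\langle q_r-q_{r+1},A_{r+1}\rangle\big].$$

The optimality of $q_{r+1}$ yields

$$\langle q_{r+1}-u,L_r\rangle\le\Psi(u,q_r)-\Psi(u,q_{r+1})-\Psi(q_{r+1},q_r).$$

With $v_r=L_r-A_{r+1}$, the sum of brackets is thus at most

$$\Psi(u,q_0)+\sum_r\big[\langle q_r-q_{r+1},v_r\rangle-\Psi(q_{r+1},q_r)\big].$$

Here $\Psi(u,q_0)\le8\sqrt N\|V\|$. Fix $r$ and $i$, and write $q=q_{r,i}$, $v=v_{r,i}$, $t=\sqrt q-\sqrt{q_{r+1,i}}$ and $a=4\sqrt NV_i/\sqrt q$. Since $v\ge-2V_i\ge-a/2$, this coordinate contributes

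$$2v\sqrt q\,t-(v+a)t^2\le2qv^2/a.$$

Moreover, $v^2\le4V_i^2(\mathbb I\{I_r=i\}/q^2+1)$, so the contribution has conditional mean at most $4V_i\sqrt{q/N}$. By Cauchy–Schwarz, all contributions total at most $4\sqrt N\|V\|$ in expectation. The regret is therefore at most $2Bb/\lambda+14\sqrt N\|V\|\le CB(b+\zeta)$.

**Step 3: Identification.** By (2), $|\mathbb E\hat\nu_i-\bar\nu_i|\le b/\lambda+V_i/B$. The summands of $B\hat\nu_i$ from even phases are independent, as are those from odd phases. Each has second moment at most $\|V\|^2$ and size at most $\|V\|^2/\tau$. Bernstein's inequality and a union bound give

$$\mathbb E\max_i\big(|\hat\nu_i-\bar\nu_i|-b/\lambda\big)_+\le C\big(\zeta\sqrt{\log K}+\zeta^2\log K\big).\tag{3}$$

This proves the claim when $\zeta\sqrt{\log K}\le1$. Otherwise it is trivial. ∎

We use the following standard **testing argument** twice. Suppose that all configurations have equal expected efficiency under $\mathbb P_0$. Let $\mathbb P_+$ raise that of configuration $i$ by at least $\Delta$, and let $\mathbb P_-$ lower it by at least $\Delta$. One of the events $\{\hat\imath\ne i\}$ and $\{\hat\imath=i\}$ has $\mathbb P_0$-probability at least $1/2$. If the observation laws satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le1/8$, Pinsker's inequality gives a loss of at least $\Delta$ in expected efficiency, with probability at least $1/4$, under one of $\mathbb P_\pm$.

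**Lemma 3 (Stationary bound).** *Both $\mathcal S_B$ and $\mathcal R_B/B$ are at least $\kappa\sqrt{KD/B}$.*

**Proof.** Let configuration $i$ return $c_i^{1/D}X\mathbf 1$ with $X\sim\mathrm{Ber}(e^{-\theta_i/D})$, so that $\nu_i=e^{-\theta_i}$. Under $\mathbb P_0$, set all $\theta_i=1$. Some $i$ is evaluated at most $B/(\lambda K)$ times in expectation. Change its parameter to $1\mp\gamma$, where $\gamma=\sqrt{\lambda KD/(8B)}<1/2$.

Since $X$ is a function of a $\mathrm{Poi}(\theta_i/D)$ variable, each evaluation contributes divergence at most $\gamma^2/D$. The testing argument gives error at least $\kappa\gamma$. In a stationary environment, recommending $I(s)$ at a uniform time turns regret $R$ into error at most $R/B$. ∎

The remaining lower bounds redraw distributions independently on the *blocks* $[l\tau,(l+1)\tau)$. Every realization is $\tau$-stable. At most $m_i$ evaluations of configuration $i$ start in one block.

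**Proof of Theorem 1.**

**Step 1: The case $m\ge D$.** Replace $\tau$ by $\min\{\tau,2D\}$, which preserves stability. The product of coordinate $d$ of sample $d$, over $d\le D$, gives an unbiased kernel with $\Gamma_i\le Cm/(m-D+1)$. Apply Lemmas 2 and 3.

**Step 2: A prior that cannot be exploited.** Let $m<D$. On the open simplex $\Omega=\{\mu\in(0,1)^D:\sum_d\mu_d<1\}$, put $g(\mu)=\prod_d\mu_d-h_0$, where $h_0=(2D)^{-D}$. We claim that some finitely supported probability measure $\Pi$ on $\Omega\cap\{g\ne0\}$ satisfies

$$\int gf\,d\Pi=0\quad\text{for every polynomial }f\text{ of degree below }D.\tag{4}$$

If not, convex separation gives a nonzero such $f$ with $gf\ge0$ on $\Omega$. The function $g$ takes both signs near each of its zeros, so $f$ vanishes on $\Omega\cap\{g=0\}$.

Substitute $\mu_D=h_0/(\mu_1\cdots\mu_{D-1})$. Two monomials become proportional only if their exponent vectors differ by a multiple of $(1,\dots,1)$. This is impossible for distinct monomials of degree below $D$. Hence $f=0$, a contradiction.

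**Step 3: Linear regret.** In environment $\pm$, draw $\mu$ from $(1\pm g)\Pi$ in each block. Configuration 1 returns the $d$th unit vector with probability $\mu_d$, and zero otherwise. Configuration 2 is deterministic with efficiency $h_0/c_1$. The others return zero.

By (4), the two priors have the same moments up to degree $m$, so the observations have the same law. Given the current $\mu$, the probability that $I(s)=1$ is therefore a polynomial $f_s(\mu)$ of degree at most $m$, identical for both signs.

Compare the learner with configuration 1 under $+$ and with configuration 2 under $-$. By (4), the two instantaneous regrets sum to at least

$$k_1\int\big[g(1-f_s)(1+g)-gf_s(1-g)\big]\,d\Pi=k_1\int g^2\,d\Pi.$$

Take $a_D=\frac12\int g^2\,d\Pi>0$. ∎

## B Proof of Theorem 2

**Lemma 4 (Kernels of low order).** *Let $\beta\in(0,1/10]$ and $\omega_i=2(1-5\beta)/\alpha_i$. For every $\eta\in[e^{-\beta^3m_i/20},1]$, there is a kernel with bias at most $C\eta^{\omega_i}$ and $\Gamma_i\le C\eta^{\omega_i-1}$, where $C$ depends only on $\beta$.*

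**Proof.** Write $n=m_i$, $\omega=\omega_i$, $\rho=(1-4\beta)/\alpha_i$ and $W=\eta^{\omega-1}$. If $n^2<D$, or if $n$ is bounded in terms of $\beta$, then $\eta^\omega$ is bounded below and the zero kernel of order one suffices. So assume that $D\le n^2$ and that $n$ is large.

**Step 1: Coordinates with mean near one.** For $x\in[0,\beta]^D$, let $T$ be a sum of independent $\mathrm{Ber}(\rho x_d)$ variables. We claim that some $g:\{0,\dots,D\}\to[-W,W]$ satisfies

$$\Big|\mathbb E_xg(T)-\prod_d(1-x_d)\Big|\le\eta^\omega\quad\text{for all }x\in[0,\beta]^D.\tag{5}$$

For a signed measure $\sigma$ on $[0,\beta]^D$ of total variation at most one, put

$$f(w)=\int\prod_d(1-wx_d)\,d\sigma,\qquad t=\sum_k\Big|\int\Pr\nolimits_x(T=k)\,d\sigma\Big|\le1.$$

By the minimax theorem, the best error in (5) is $\sup_\sigma[f(1)-Wt]$.

If $\mathrm{Re}(1/w)=\beta/2$, then $|1-wx_d|\le1$, so $|f(w)|\le1$. If $\mathrm{Re}(1/w)=1/(2\rho)$, then $z=1-w/\rho$ has modulus one and $\prod_d(1-wx_d)=\mathbb E_xz^T$, so $|f(w)|\le t$.

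The function $y\mapsto f(1/y)$ is bounded and analytic in the strip between these two lines. The three-lines theorem gives $|f(1)|\le t^{\omega'}$, where

$$\omega'=\frac{1-\beta/2}{1/(2\rho)-\beta/2}\ge\omega.$$

Finally, $t^\omega-Wt$ is at most $\eta^\omega$ for $t\le\eta$ and is nonpositive for $t\ge\eta$. This proves (5).

**Step 2: The kernel.** Round every coordinate of every sample to a bit with the same conditional mean, and let $x_d=1-\mu_d$. With $n_0=\lfloor\beta n\rfloor$, proceed as follows.

1. From $n_0$ pilot samples, form the set $J$ of coordinates whose fraction of zeros is at least $2\beta/3$.
2. Select each coordinate outside $J$ independently with probability $\rho$.
3. Output zero if $|J|>n_0$ or if more than $(1-3\beta)n$ coordinates were selected.
4. Otherwise, read each coordinate in $J$ and each selected coordinate from its own fresh sample. Output the product of the bits in $J$, multiplied by $g$ of the number of zeros among the selected bits.

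This uses at most $(1-\beta)n$ samples, so $\Gamma_i\le5W/\beta$.

**Step 3: Its bias.** By Hoeffding's inequality, except with probability $De^{-2n_0\beta^2/9}$, we have $x_d>\beta/3$ on $J$ and $x_d\le\beta$ off $J$. Condition on such a pilot.

If $|J|>n_0$, then $H(P)\le e^{-\beta n_0/3}$. Otherwise, ignore the cap on selected coordinates for the moment. The bits read are independent, so (5), applied with the coordinates in $J$ set to zero, puts the mean output within $\eta^\omega$ of $H(P)$. By Chernoff's bound, the cap is exceeded with probability at most $e^{-\beta^2n/3}$.

For large $n$, all three exceptional terms are at most $e^{-\beta^3n/10}\le\eta^2$. The bias is therefore at most $\eta^\omega+4W\eta^2\le5\eta^\omega$. ∎

For the lower bounds, let $\Pi$ be a probability measure on $[0,1]$, and let $\sigma$ be a signed measure of mass zero with $|\sigma|\le\Pi$. Call the pair **$(n,\eta)$-hidden** if

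$$\Big|\int\mu^a(1-\mu)^b\,d\sigma\Big|\le\eta\int\mu^a(1-\mu)^b\,d\Pi\quad\text{for all integers }a,b\ge0\text{ with }a+b\le n.$$

Its *signal* is $h=\int\mu^D\,d\sigma$.

**Lemma 5 (Hidden pairs).** *The following pairs exist, each with $\Pi(\{1\})\ge1/4$.*

*(a) For $1\le n\le D/2$ and $\eta,\delta\in(0,1]$: an $(n,\eta)$-hidden pair with $h\ge\kappa\eta^{2(1+\delta)n/D}$ and $\int(1-\mu)\,d\Pi\le C/n$.*

*(b) For $1\le n<D$: an $(n,0)$-hidden pair with $h\ge\kappa e^{-Cn^2/D}$.*

**Proof of (a).** Put $\rho=n/D$, $\beta=\delta/3$ and $v=\beta\rho$. We parametrize $\mu=e^{-\theta/D}$ with $\theta\ge0$.

**Step 1: An oscillating measure.** The density $\Phi(u)=(1-\cos u)/(\pi u^2)$ has characteristic function $(1-|\xi|)_+$. For $A\ge0$ and $\mathrm{Re}\,w>0$, the Gaussian Fourier formula gives

$$f(w):=\int_{\mathbb R}e^{-wu^2}\cos((A+1)u)\,\Phi(u)\,du=\frac1{\sqrt{4\pi w}}\int_A^{A+2}(1-|\xi-A-1|)\,e^{-\xi^2/(4w)}\,d\xi.\tag{6}$$

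Let $\sigma_0$ be the image of $e^{-vu^2}\cos((A+1)u)\Phi(u)\,du$ under $\theta=u^2$. Its total variation $\|\sigma_0\|$ is at most one. The numbers $\Delta_k=\int\Pr(\mathrm{Poi}(\rho\theta)=k)\,d\sigma_0$ satisfy

$$\sum_k\Delta_kz^k=f(\rho(1+\beta-z))\qquad(|z|<1+\beta).$$

On the circle $|z|=R:=1+\beta/2$, the argument $w$ of $f$ obeys $|w|\ge v/2$ and $\mathrm{Re}(1/w)\ge1/(2\rho(1+\beta))$. By (6) and Cauchy's estimate,

$$|\Delta_k|\le MR^{-k},\qquad M=v^{-1/2}\exp\Big(-\frac{A^2}{8\rho(1+\beta)}\Big).$$

Choose $A$ so that $M=\beta\eta/3$.

**Step 2: Hiding it.** Let $\Pi_1$ be the exponential law of rate $v/2$. The corresponding Poisson mixture has masses $p_k=(\beta/2)R^{-k-1}\ge(\beta/3)R^{-k}$. Thus $|\Delta_k|\le\eta p_k$, and the mass $t=f(v)=\sum_k\Delta_k$ of $\sigma_0$ lies in $(0,\eta]$. With $\Pi_0$ the point mass at $\theta=0$, set

$$\sigma=\tfrac14(\sigma_0-t\Pi_1),\qquad\Pi=\tfrac14\big(|\sigma_0|+(3-\|\sigma_0\|)\Pi_1+\Pi_0\big).$$

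The $k$th Poisson mass has size at most $\eta p_k/2$ under $\sigma$, and is at least $p_k/2$ under $\Pi$.

Now throw $\mathrm{Poi}(\rho\theta)$ points uniformly into $n$ boxes. The boxes are empty independently with probability $\mu$. Hence each $\mu^a(1-\mu)^b$ with $a+b\le n$ is a nonnegative combination of the Poisson probabilities, and the pair is hidden. Since $\theta e^{-v\theta}\le1/v$, we also have

$$\int(1-\mu)\,d\Pi\le\frac1D\int\theta\,d\Pi\le\frac2{\beta n}.$$

**Step 3: The signal.** By (6), $\sqrt w f(w)$ increases on $w>0$, so $t\le\sqrt{(1+v)/v}\,f(1+v)$. Therefore

$$h=\frac14\Big(f(1+v)-\frac{tv}{2+v}\Big)\ge\frac{f(1+v)}8\ge\kappa e^{-(A+2)^2/4}\ge\kappa e^{-(1+\beta)A^2/4}.$$

The last exponential equals $(\eta\beta^{3/2}\rho^{1/2}/3)^{2\rho(1+\beta)^2}$. Since $\rho^\rho\ge e^{-1/e}$ and $(1+\beta)^2\le1+\delta$, part (a) follows.

**Proof of (b).** Put $\mu=\cos^2(u/2)$. Then $\mu^D=\sum_jp_je^{\mathrm iju}$, where $p_j=4^{-D}\binom{2D}{D+j}$. Let $r=\min\{\lceil\sqrt D\rceil,D-n\}$, and let $\Phi_r(u)=\sum_{|j|<r}(1-|j|/r)e^{\mathrm iju}\ge0$ be the Fejér kernel.

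Take $\sigma$ to be the image of $\cos((n+r)u)\Phi_r(u)\,du/(4\pi)$ on $[-\pi,\pi]$. Its total variation is at most $1/2$. Complete $|\sigma|$ to $\Pi$ with an atom at 1. All frequencies of the density exceed $n$ in absolute value, so $\sigma$ annihilates polynomials in $\mu$ of degree at most $n$.

Stirling's bound gives $p_j\ge e^{-2j^2/D}/(2\sqrt D)$ for $0\le j\le D$. Hence

$$h=\frac12\sum_{|j|<r}\Big(1-\frac{|j|}r\Big)p_{n+r+j}\ge\frac r4\,p_{n+r}\ge\kappa\frac r{\sqrt D}\,e^{-4n^2/D}.$$

If $r<\sqrt D$, then $n>D-\sqrt D$, so $D^{-1/2}\ge(1+n/\sqrt D)^{-1}\ge\frac12e^{-n^2/D}$. This proves (b). ∎

**Proof of Theorem 2.**

**Step 1: Upper bound.** Assume for now only that $m<D$. Fix $\delta\in(0,1/2]$ and put

$$\beta=\delta/5,\qquad b_0=\varepsilon_B^{1-\delta},\qquad b=\max\{b_0,\ e^{-\beta^3m^2/(40D)}\}.$$

Since $m_i\omega_i\ge m^2/(2D)$, Lemma 4 applies with $\eta=b^{1/\omega_i}$. The biases are at most $Cb$, and

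$$\Gamma_i\le Cb^{1-1/\omega_i}\le Cb_0^{1-1/\omega_i}=Cb_0\,\varepsilon_B^{-\alpha_i/2}.$$

By (1) and $\tau<D$, we get $\zeta\le Cb_0$. Lemma 2 now yields

$$\mathcal R_B\le CBb,\qquad\mathcal S_B\le C\big(b+b_0\sqrt{\log K}\big).\tag{7}$$

When $B\ge K^2D$, we have $\varepsilon_B\le(KD/B)^{1/\alpha_1}\le(D/B)^{m/(4D)}$. Taking $\delta=1/2$ proves the upper bound.

**Step 2: Two configurations that drift together.** Let $n=m_2<D$. Take an $(n,\eta)$-hidden pair with $\eta\le1/2$ and signal $h>0$, and set $\gamma=h/8$. In environment $\pm$, draw $(\mu,\xi)\in[0,1]\times\{-1,1\}$ in each block from $\frac12(\Pi\pm\xi\sigma)$.

Configuration $i\in\{1,2\}$ returns $c_i^{1/D}X\mathbf 1$ for a bit $X$, and the others return zero. Configuration 1 is favored when $\xi=1$, and configuration 2 otherwise. The bit has mean $\mu$ for the favored configuration and $(1-\gamma)^{1/D}\mu$ for the other. Thus $g:=\nu_1-\nu_2=\xi\gamma\mu^D$.

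At most $n$ evaluations of these two configurations start in a block. They can be simulated from $\xi$, a string of $n$ bits that are i.i.d. $\mathrm{Ber}(\mu)$ given $\mu$, and independent thinning coins. The two laws of $\xi$ and the string have densities within $[1-\eta,1+\eta]$ relative to their average. Their divergence is therefore at most $8\eta^2$. By Pinsker's inequality, the two laws of the history before any block are within total variation $2\eta\sqrt{B/\tau}$.

**Step 3: Bounding the gain from reacting.** Fix $s$ and let $a=\mathbb I\{I(s)=1\}$. The instantaneous regret against configuration 1 under $+$, plus that against configuration 2 under $-$, is at least

$$\gamma h-\mathbb E_+[ga]-\mathbb E_-[ga].$$

Let $\bar a(\mathsf h,\mu,\xi)$ be the mean of $a$ given the current $(\mu,\xi)$ and the history $\mathsf h$ of evaluations started before the block. This function is the same in both environments. Giving $\mathsf h$ its $+$ law in both expectations costs at most $4\gamma\eta\sqrt{B/\tau}$. Their sum then becomes

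$$\gamma\,\mathbb E_{\mathsf h}\int\mu^D\big[\bar a(\mathsf h,\mu,1)-\bar a(\mathsf h,\mu,-1)\big]\,d\Pi.$$

The runs with $\xi=\pm1$ can be coupled to agree until a bit is thinned. This happens with probability at most $n(1-(1-\gamma)^{1/D})\le2\gamma$. Integrating over $s$ gives $2\mathcal R_B\ge B\gamma(h-2\gamma-4\eta\sqrt{B/\tau})$. Hence

$$\mathcal R_B\ge Bh^2/32\quad\text{whenever}\quad16\eta\sqrt{B/\tau}\le h.\tag{8}$$

**Step 4: Choosing the pair.** Lemma 5(b) and (8) give $\mathcal R_B\ge\kappa Be^{-Cn^2/D}$.

If $n\le D/8$, use Lemma 5(a) with $\delta=1/2$ and $\eta=\kappa_0\tau/B$. Then $h\ge\kappa\eta^{3n/D}\ge\kappa\sqrt\eta$, while $\eta\sqrt{B/\tau}=\sqrt{\kappa_0\eta}$. So (8) applies for a small constant $\kappa_0$. Since $\tau\ge\lambda n$ and $(n/D)^{n/D}\ge e^{-1/e}$, it gives

$$\mathcal R_B\ge\kappa B(D/B)^{6n/D}.$$

If $n>D/8$, Lemma 3 gives the same bound. Take the larger of the two lower bounds and use $n\le m/\lambda$. ∎

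## C Proof of Theorem 3

The upper bound is (7). The lower bound takes three steps.

**Step 1: The environments.** Give each configuration an $(m_i,\eta_i)$-hidden pair $(\Pi_i,\sigma_i)$ with $\eta_i\le1/2$, $\Pi_i(\{1\})\ge1/4$ and signal $h_i\ge0$. Unless specified otherwise, $\Pi_i$ is the point mass at 1 and $\sigma_i=0$. Let $a_i=(4\int\mu^D\,d\Pi_i)^{-1}\in[1/4,1]$.

Under $\mathbb P_0$, draw $\mu\sim\Pi_i$ independently for every configuration and block. The reward is $(a_ic_i)^{1/D}X\mathbf 1$ with $X\sim\mathrm{Ber}(\mu)$. All efficiencies lie in $[0,1]$ and have mean $1/4$. The alternative $\mathbb P_{i,\pm}$ replaces $\Pi_i$ by $\Pi_i\pm\sigma_i$, which moves the $i$th mean by at least $h_i/4$.

Under all these laws, $\mathrm{Var}(\bar\nu_j)\le\tau/(4B)$, so $\mathbb E\max_j|\bar\nu_j-\mathbb E\bar\nu_j|\le\frac12\sqrt{KD/B}$. If both divergences for configuration $i$ are at most $1/8$, the testing argument gives $\mathcal S_B\ge h_i/16-\sqrt{KD/B}$. Lemma 3 absorbs the subtracted term, so

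$$\max_\pm\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,\pm})\le1/8\quad\Longrightarrow\quad\mathcal S_B\ge\kappa h_i.\tag{9}$$

**Step 2: Information per evaluation.** Let $n_i$ count the evaluations of configuration $i$, and let $x_i=\int(1-\mu)\,d\Pi_i$. We claim that

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,\pm})\le2\eta_i^2\,x_i\,\mathbb E_0n_i.\tag{10}$$

Condition on the learner's coins, on pre-generated rewards of all other configurations, and on earlier blocks. The bits read from configuration $i$ in the current block then form a leaf $v$ of a fixed decision tree of depth at most $m_i$. The leaf has probability $p_v$ under $\mathbb P_0$ and $p_v(1+e_v)$ under the alternative, where $|e_v|\le\eta_i$ and $\sum_vp_ve_v=0$. The divergence in this block is at most $\sum_vp_ve_v^2$.

Let $o$ be the all-ones leaf, of depth $|o|$. Then $p_o|e_o|\le\eta_i(1-p_o)$, so the divergence is at most $2\eta_i^2(1-p_o)$. Since $\mu^l$ is nondecreasing and $1-\mu$ is decreasing, their covariance is nonpositive. Thus

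$$1-p_o=\sum_{l<|o|}\int\mu^l(1-\mu)\,d\Pi_i\le x_i\sum_{l<|o|}\int\mu^l\,d\Pi_i.$$

The last sum is at most the expected depth of the leaf. The chain rule over blocks proves (10).

**Step 3: Choosing the pairs.** First give configuration 1 the pair of Lemma 5(b). The divergence is zero, so (9) gives $\mathcal S_B\ge\kappa e^{-Cm^2/D}$.

Next let $S=\{i:\alpha_i>2\}$. If the configurations outside $S$ supply at least half of the sum in (1), then $\varepsilon_B^2\le2KD/B$, and Lemma 3 gives $\mathcal S_B\ge\kappa\varepsilon_B$.

Otherwise, give each $i\in S$ the pair of Lemma 5(a) with $\eta_i^2=\kappa_0\varepsilon_B^{\alpha_i}/\alpha_i$. The budget constraint implies

$$\lambda\sum_{i\in S}\mathbb E_0n_i\le B\le2D\sum_{i\in S}\varepsilon_B^{-\alpha_i}.$$

Hence some $i\in S$ has $\mathbb E_0n_i\le2D\varepsilon_B^{-\alpha_i}/\lambda$. Since $x_i\le C/m_i=C\alpha_i/D$, the divergence in (10) is at most $C\kappa_0$. Choose $\kappa_0\le1/4$ so that this is at most $1/8$. By (9),

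$$\mathcal S_B\ge\kappa\,\eta_i^{2(1+\delta)/\alpha_i}=\kappa\,(\kappa_0/\alpha_i)^{(1+\delta)/\alpha_i}\,\varepsilon_B^{1+\delta}.$$

The middle factor is bounded below over $\alpha_i\ge2$, so $\mathcal S_B\ge\kappa\varepsilon_B^{1+\delta}$ in both cases. Averaging this with the first bound completes the proof. ∎

## D Proof of Theorem 4

Let $b=2^{1-2D}$ and take $\lambda=1$.

**Step 1: Lower bound.** By Chebyshev's theorem, $b$ is the uniform distance on $[0,1]$ from $\mu^D$ to the polynomials of lower degree. By duality, there are two priors whose first $D-1$ moments agree and whose $D$th moments differ by $2b$.

Use rewards $X\mathbf 1$ with $X\sim\mathrm{Ber}(\mu)$, redrawing $\mu$ independently for each configuration and block. Give the prior with the larger $D$th moment to one uniformly random configuration, and the other prior to the rest. The observations are independent of this choice. The averages $\bar\nu_i$ concentrate as $B\to\infty$, so $\liminf_B\mathcal S_B\ge2b(1-1/K)$.

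**Step 2: A kernel of order $D-1$ and bias $b$.** Round rewards to bits as in Lemma 4, let $P$ be the rounded law, and put $y_d=2X_d-1$. We alternate reflections, as in amplitude amplification (Brassard et al., 2002). On $L^2(P)$, let $M_d$ be multiplication by $y_d$, and let $Rf=2\mathbb Ef-f$. These maps are isometries, so

$$T(P)=\langle1,\,M_1RM_2R\cdots RM_D1\rangle\in[-1,1].$$

Expanding each $R$ shows that $T(P)$ equals $2^{D-1}\prod_d\mathbb Ey_d$ plus a linear combination of products of at most $D-1$ expectations. Since $\mathbb Ey_d=2\mu_d-1$, the difference $H(P)-bT(P)$ is also such a combination. It is therefore the mean of a kernel of order $D-1$, whose bias is at most $b$.

**Step 3: Recommendation.** Compute $\hat\nu$ by Algorithm 2 with this kernel. Draw the recommendation from the probability vector $q$ that maximizes $\langle q,\hat\nu\rangle-b\|q\|^2$. Optimality gives

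$$\hat\nu_i-\langle q,\hat\nu\rangle\le2b\,(q_i-\|q\|^2)\quad\text{for all }i.$$

By (3), replacing $\hat\nu$ with $\bar\nu$ on the left adds at most $2b(1-q_i)$, plus a term whose expectation tends to zero uniformly over environments. Since $\|q\|^2\ge1/K$, we obtain $\limsup_B\mathcal S_B\le2b(1-1/K)=(1-1/K)4^{1-D}$. ∎
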